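# Dynamical scaling of Laplacian spectra on both sides of the percolation threshold of tree-like networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the averaged Laplacian spectrum of tree-like random networks with a prescribed degree distribution. The bond resistances are independent and have finite moments of all orders. We prove that the integrated density of states $N(\lambda)$ has a scaling limit below, at and above the percolation threshold whenever the rescaled generating function of the degrees has a continuous, superlinear limit. The limit is determined by a nonlinear second-order differential equation. This covers scale-free networks with degree exponent $\gamma>3$ and strongly diluted networks with $\gamma=3$. For strongly diluted networks with $2<\gamma<3$ and equal resistances we obtain a scaling limit governed by a nonlocal equation. At the threshold, for $3<\gamma<4$, $N(\lambda)$ is asymptotic to a multiple of $\lambda^{(\gamma-1)/(2\gamma-5)}$. Below the threshold, for every $\gamma>3$, it is asymptotic to an explicit multiple of $\lambda^{2\gamma-4}$. These are the integrated forms of the two power laws conjectured by Jasch, von Ferber and Blumen.

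## I. Introduction

Many networks have a degree distribution with an algebraic tail, $p_k\sim ck^{-\gamma}$. The exponent $\gamma$ fixes the universality class of percolation. The classical exponents hold for $\gamma>4$, they vary with $\gamma$ for $3<\gamma<4$, and for $\gamma\le 3$ an infinite cluster survives arbitrarily strong dilution [1].

The dynamics of such a network is governed by its Laplacian. Return probabilities, stress relaxation in gels and the response of resistor-capacitor networks are integrals against its density of states $\rho$. Stephen [2] proposed that, in mean-field theory, the critical dynamics is described by a nonlinear differential equation, and replica calculations for gels lead to the same picture [3]. Jasch, von Ferber and Blumen [4] extended the replica approach to scale-free networks. For $3<\gamma<4$, at distance $\Delta$ below the threshold, they predicted

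$$\rho(\lambda)\simeq\Delta^{\beta-1}\tilde\rho(\lambda/\Delta^{2+\beta}),\qquad \beta=\frac1{\gamma-3}.\tag{1}$$

From numerical solutions they conjectured that $\rho(\lambda)$ behaves as $\lambda^{\alpha_1}$ below the threshold and as $\lambda^{\alpha_2}$ at the threshold, where

$$\alpha_1=2\gamma-5,\qquad \alpha_2=\frac{4-\gamma}{2\gamma-5}.\tag{2}$$

They did not treat the percolating phase. For classical random graphs that phase was studied numerically in [5].

The closest rigorous results known to us concern other regimes. Lifshitz tails have been proved for Erdős–Rényi graphs at a fixed subcritical [6] or supercritical [7] mean degree. For a single critical tree, the spectral dimension [8] and the high-frequency asymptotics of the continuum limit [9] are known. None of these results gives the crossover (1) or an equation for it.

Here we prove (1) and (2) for the integrated density of states, and we extend the scaling law to the percolating phase, including the infinite cluster. The main result is Theorem 1, which applies to general near-critical degree distributions. Theorem 2 treats $2<\gamma<3$ with equal resistances. Theorem 3 shows that pairs of hubs, a mechanism suggested in [4], produce the exponent $\alpha_1$, and it gives the amplitude. Theorem 4 collects the consequences for scale-free networks.

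We use no replicas. At negative spectral parameter the resolvent obeys a recursion between positive random variables, and we study their Laplace transforms. For static conductances this device goes back to Stinchcombe [10]; see also [11].

## II. The ensemble and its density of states

Let $p_k$ have mean $0<\bar k<\infty$ and generating function $G_0$. Let $\xi$ have generating function $G_1=G_0'/\bar k$, and exclude the case $\xi\equiv1$. A *branch* is a Galton–Watson tree with offspring $\xi$. The cluster $\mathcal T$ consists of a root $o$ which, with probability $p_k$, is joined to $k$ independent branches. The distance from the threshold is $\Delta=1-E\xi$, and infinite clusters occur exactly when $\Delta<0$. We allow $\Delta=-\infty$.

Each bond has an independent resistance $r\in(0,\infty)$, the inverse of its strength. **Throughout, the law of $r$ is fixed, $Er=1$, and all moments of $r$ are finite.** This includes both choices made in [4], namely $r\equiv1$ and exponential $r$.

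The Laplacian $L$ has quadratic form $\sum_{uv}(f(u)-f(v))^2/r_{uv}$. On a locally finite graph with counting measure it is essentially self-adjoint on the finitely supported functions [12]. Let $\rho$ be the expectation of its spectral measure at $o$, and put

$$N(\lambda)=\rho((0,\lambda]).$$

For $r\equiv1$ and $\Delta\ge0$ the measure $\rho$ is purely atomic, so we formulate (1) and (2) in terms of $N$.

The cluster is unimodular [13]. In particular, when it is finite, its root is uniformly distributed among its vertices. We use this first to compute the weight of the zero modes. Define the convex function

$$\Psi(w)=G_1(1-w)-1+w,\qquad 0\le w\le1.\tag{3}$$

If $w_*$ is the survival probability of a branch, then $\Psi\le0$ on $[0,w_*]$ and $\Psi>0$ beyond $w_*$. An infinite cluster has no zero mode. A finite one has $1=\sum_v(1-\deg v/2)$ of them. Hence $\rho(\{0\})=G_0(1-w_*)-\frac12\bar k(1-w_*)^2$, that is,

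$$\rho(\{0\})=1-\frac{\bar k}{2}+\bar k\int_0^1\Psi^-(w)\,dw,\qquad \Psi^-=\max(-\Psi,0).\tag{4}$$

## III. Derivation of the exact equations

Fix two scales $\varepsilon,\delta\in(0,1]$ and write

$$\omega=\varepsilon\delta^2,\qquad \hat E=\varepsilon^{-1}E,\qquad \hat P=\varepsilon^{-1}P,\qquad h(x,y)=\frac{xy}{x+y}.$$

Let $T$ be a branch with Laplacian $L_T$ and $n\le\infty$ vertices. Let $Z$ be the sum of the resistances from its root to all its vertices. For $s>0$ and an independent resistance $r$, set

$$X_s=\frac{1}{s\delta\,(L_T+s\omega)^{-1}_{oo}},\qquad Y_s=\frac{X_s}{1+s\delta rX_s}.\tag{5}$$

We also set $X_0=Y_0=\varepsilon\delta n$. Primes on random variables denote independent copies. The Schur complement formula gives

$$X_s=\varepsilon\delta+\sum_{i=1}^{\xi}Y_s^{(i)},\tag{6}$$

with independent terms. For infinite branches, (6) follows by cutting at a finite height, since essential self-adjointness gives strong resolvent convergence.

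For $x>0$ define the concave functions

$$f_s(x)=\hat E[1-e^{-xX_s}],\quad g_s(x)=\hat E[1-e^{-xY_s}],\quad \tilde g_s(x)=\hat E[r(1-e^{-xY_s})].\tag{7}$$

Equation (6) says that $1-\varepsilon f_s=e^{-\varepsilon\delta x}G_1(1-\varepsilon g_s)$. This is the integral equation of [4] at negative spectral parameter. We write it as

$$\frac{\Psi(\varepsilon g_s)}{\varepsilon\delta}+\frac{f_s-g_s}{\delta}=(1-\varepsilon f_s)\,\frac{e^{\varepsilon\delta x}-1}{\varepsilon\delta}.\tag{8}$$

To recover the spectrum, apply the Schur formula at the root of $\mathcal T$ and single out one of its bonds, of resistance $r$. This gives

$$\int\frac{s\omega\,\rho(d\lambda)}{\lambda+s\omega}=1-\bar k\,E\frac{Y_s'}{X_s+Y_s'}=1-\bar k\,E\frac{X_s'}{X_s+X_s'+s\delta rX_sX_s'}.$$

After symmetrization in $X_s$ and $X_s'$, the right side is $1-\frac12\bar k+\frac12\bar k s\delta\,E[r\,h(X_s,Y_s')]$.

Subtract from $\rho$ an atom of weight $1-\bar k/2$ at the origin, divide by $\bar k\varepsilon^2\delta$, and change variables to $t=\lambda/\omega$. By (4) the result is a nonnegative measure. We call it $\nu_j$, where $j$ will index a sequence of ensembles. We have shown that

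$$\int\frac{\nu_j(dt)}{t+s}=\frac{1}{2\varepsilon^2}E[r\,h(X_s,Y_s')]=\frac12\int_0^\infty f_s'(x)\,\tilde g_s'(x)\,dx.\tag{9}$$

We also need the dependence on $s$. For a finite branch, let $K(u,v)$ be the resistance of the common part of the paths from the root to $u$ and to $v$. This matrix is nonnegative definite and has trace $Z$. The function $(1+s\omega K)^{-1}\mathbf 1$ equals $1$ at the root and is annihilated by $L_T+s\omega$ elsewhere. Therefore

$$X_s=\varepsilon\delta\,\langle\mathbf 1,(1+s\omega K)^{-1}\mathbf 1\rangle .$$

The same formula holds for $Y_s$ with $r$ added to every entry of $K$. It follows that $Y_s\le X_s\le X_0$ and

$$0\le-\partial_s\ln X_s\le D_s,\qquad 0\le-\partial_s\ln Y_s\le(1+r)D_s,\tag{10}$$

where $D_s=\min\{1/s,\ \omega(Z+n)\}$. These bounds pass to infinite branches, for which $D_s=1/s$.

Now consider a sequence of ensembles and scales. We usually suppress the index $j$, and constants $C$ never depend on it. Assume that

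$$\varepsilon\to0,\qquad \psi_j(u):=\frac{\Psi(\varepsilon u)}{\varepsilon\delta}\longrightarrow\psi(u)\quad\text{for all }u\ge0,\tag{11}$$

where $\psi$ is continuous and $\psi(u)\to\infty$ as $u\to\infty$. In the language of [14], $\psi$ is a branching mechanism. By convexity the convergence is locally uniform, and for $x>0$ the equation $\psi(u)=x$ has a unique root $\phi_0(x)$.

The integral in (9) may diverge along the sequence because of its tail

$$J_\ell(s)=\int_\ell^\infty f_s'\tilde g_s'\,dx=\varepsilon^{-2}E\big[r\,h(X_s,Y_s')\,e^{-\ell(X_s+Y_s')}\big].$$

The next lemma controls how this tail depends on $s$. For an infinite branch, $(Z+n)e^{-xX_0}$ is read as $0$.

**Lemma 1.** *Under (11), for every $x>0$,*

$$f_0(x)\to\phi_0(x),\qquad \limsup_j\ \omega\hat E\big[(Z+n)e^{-xX_0}\big]\le\frac{\phi_0(x)^2}{x^2}.\tag{12}$$

*Moreover, for large $j$, all $\ell>0$ and all $0<s_1<s_2$,*

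$$|J_\ell(s_1)-J_\ell(s_2)|\le C\,\frac{f_0(\ell)}{\ell}\Big(s_2+\ln\frac{s_2}{s_1}\Big).\tag{13}$$

*Proof.* At $s=0$, Eq. (8) gives $\psi_j(f_0(x))\le x+o(1)$. By convexity $f_0(x)$ is bounded. Then (8) gives $\psi_j(f_0(x))\to x$, which is the first claim.

The expectation of $e^{-xX_0}$ times the number of vertices at height $d$ is at most $\theta^d$, where

$$\theta=G_1'(1-\varepsilon f_0(x))=1-\delta\psi_j'(f_0(x))\le1-\delta\,\frac{\psi_j(f_0(x))}{f_0(x)}.$$

Thus $E[(Z+n)e^{-xX_0}]\le\sum_d(d+1)\theta^d=(1-\theta)^{-2}$, which proves (12).

For any $x>0$,

$$D_s\le s^{-1}(1-e^{-xX_0})+\omega(Z+n)e^{-xX_0}.\tag{14}$$

Taking $x=1$ gives $\hat ED_s\le C(1+1/s)$. Put $w(z)=(1+z)e^{-z}\le1$. Since $x\,\partial_xh(x,y)\le h(x,y)\le y$, Eq. (10) yields

$$\big|\partial_s\big[h(X_s,Y_s')e^{-\ell(X_s+Y_s')}\big]\big|\le D_s\,w(\ell X_s)\,Y_s'e^{-\ell Y_s'}+(1+r)D_s'\,w(\ell Y_s')\,X_se^{-\ell X_s}.\tag{15}$$

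For $0\le z\le X_0$ we have $ze^{-\ell z}\le(1-e^{-\ell X_0})/\ell$. Multiply (15) by $r\varepsilon^{-2}$, take expectations using independence, and integrate over $s$. This gives (13). ∎

## IV. The scaling limit close to the percolation threshold

**Theorem 1.** *Assume (11), with $\delta\to0$ and with $\psi(u)/u\to\infty$ as $u\to\infty$. For each $s>0$ the problem*

$$s\,x\,\phi''(x)=\psi(\phi(x))-x,\qquad \phi(0+)=0,\tag{16}$$

*has exactly one nonnegative concave solution $\phi_s$ on $(0,\infty)$. There is a unique measure $\nu$ on $[0,\infty)$ such that, for all $0<s_1<s_2$,*

$$\int\Big(\frac1{t+s_1}-\frac1{t+s_2}\Big)\nu(dt)=\frac12\lim_{\ell\to\infty}\int_0^\ell\big(\phi_{s_1}'^2-\phi_{s_2}'^2\big)\,dx.\tag{17}$$

*Put $b=\int_0^\infty\psi^-(u)\,du$ and $F(t)=\nu([0,t])-b$. At every continuity point $t>0$ of $F$,*

$$\frac{N(\varepsilon\delta^2t)}{\bar k\,\varepsilon^2\delta}\longrightarrow F(t).\tag{18}$$

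*Finally, $F(0)=0$ and $F\not\equiv0$.*

Thus $F$ depends on $\psi$ alone, and no assumption is made on the sign of $\Delta$. Equation (16) contains the scaling equations of [2] and [4], with the spectral parameter equal to $-s$. We prove the theorem in four steps.

### A. Uniqueness

Let $\phi$ be a nonnegative concave solution. It is nondecreasing, and $\psi(\phi)\le x$ gives $\phi\le\phi_0=o(x)$ at infinity. It is unbounded, since otherwise $\phi''\to-1/s$. Hence $\phi>0$ and $\phi'>0$. Near zero $x\phi''$ is bounded, so $\phi'=O(\ln(1/x))$ and $\phi=O(x\ln(1/x))$.

We compare two solutions $u,v$ as for sublinear elliptic equations [15]. Suppose $u>v$ on a maximal interval $(x_1,x_2)$. The Wronskian $W=u'v-uv'$ satisfies $W(x_1+)\ge0$, also when $x_1=0$. Since $\psi(z)/z$ is nondecreasing,

$$sxW'=uv\Big[\frac{\psi(u)-x}{u}-\frac{\psi(v)-x}{v}\Big]>0\quad\text{on }(x_1,x_2).$$

So $u/v$ is strictly increasing there. Consequently $x_2=\infty$ and $u-v$ is strictly increasing. For large $x$ we have $\psi(u)>\psi(v)$, so $u-v$ is also convex. It then grows at least linearly, which contradicts $u=o(x)$.

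### B. Convergence to the differential equation

Fix $s>0$. Put $X^\tau=X_s/(1+\tau X_s)$ and $\chi_x(z)=xz^2e^{-xz}$. Then

$$f_s(x)-g_s(x)=\hat E\int_0^{s\delta r}\chi_x(X^\tau)\,d\tau,\tag{19}$$

and $f_s-\tilde g_s$ is given by the same expression with an extra factor $r$. For fixed $x$, both $\chi_x(X^\tau)$ and its $\tau$-derivative are bounded in modulus by $C_x\min(1,X_s)$. Also $\hat E\min(1,X_s)\le2f_0(1)$. Hence

$$f_s-\tilde g_s=O(\delta),\qquad \frac{f_s-g_s}{\delta}=-sxf_s''+O(\delta).$$

The functions $f_s$ are analytic and locally bounded in $\operatorname{Re}x>0$, uniformly in $j$. Every subsequence therefore has a further subsequence along which they converge with all derivatives. By (8) the limit is a nonnegative concave solution of the differential equation in (16).

It remains to control $x\to0$. By (8), $f_s-g_s\le C\delta$ on $(0,1]$. Integrate (19) over $0<x<\eta$, where $\delta\le\eta\le1$, and use $\int_0^\eta\chi_x(z)\,dx=\int_0^{\eta z}ue^{-u}du$. If $X_s>1/\eta$ and $\tau\le s\delta$, then $\eta X^\tau\ge1/(1+s)$. As $P(r\ge1)>0$, we obtain $\hat P(X_s>1/\eta)\le C_s\eta$. Consequently

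$$\tilde g_s(x)\le f_s(x)\le x\int_0^{1/x}\hat P(X_s>y)\,dy\le C_s\,x\ln\frac2x\qquad(\delta\le x\le1).$$

Every subsequential limit thus vanishes at $0+$. This proves that $\phi_s$ exists and, by step A, that $f_s,\tilde g_s\to\phi_s$.

By concavity, $f_s'$ and $\tilde g_s'$ converge to $\phi_s'$ and are at most $C_s\ln(2/x)$ on $[\delta,1]$. Moreover $rY_s\le(r+1/s)\min(X_s,1/\delta)$, so $\tilde g_s'(0+)\le C_sf_s(\delta)/\delta$. It follows that $\int_0^\delta f_s'\tilde g_s'\,dx\le C_s\delta\ln^2(2/\delta)\to0$. Dominated convergence gives

$$\int_0^\ell f_s'\tilde g_s'\,dx\longrightarrow\int_0^\ell\phi_s'^2\,dx\qquad(\ell<\infty).\tag{20}$$

### C. Convergence of the spectrum

Let $I_j(s_1,s_2)$ be the left side of (17) with $\nu_j$ in place of $\nu$. By (9), (13) and (20),

$$\limsup_j\Big|I_j(s_1,s_2)-\frac12\int_0^\ell\big(\phi_{s_1}'^2-\phi_{s_2}'^2\big)dx\Big|\le C\,\frac{\phi_0(\ell)}{\ell}\Big(s_2+\ln\frac{s_2}{s_1}\Big).\tag{21}$$

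Since $\phi_0(\ell)/\ell\to0$, the right side of (17) exists and equals $I(s_1,s_2):=\lim_jI_j(s_1,s_2)$.

In particular, the measures $(1+t)^{-2}\nu_j(dt)$ have bounded mass. Take a subsequential weak limit on $[0,\infty]$. It has the form $(1+t)^{-2}\nu(dt)$ plus an atom of weight $a_\infty$ at infinity. That atom contributes $a_\infty(s_2-s_1)$ to $I$. Setting $s_1=1$ and letting $s_2\to\infty$ in (21) gives $a_\infty\le C\phi_0(\ell)/\ell$ for every $\ell$. So $a_\infty=0$ and (17) holds.

Equation (17) determines the Stieltjes transform of $\nu(dt)/(1+t)$, and hence determines $\nu$. The whole sequence therefore converges. By (4), $\nu_j(\{0\})=\int\psi_j^-\to b$. This proves (18).

### D. Properties of the limit

Multiplying (16) by $\phi_s'$ and integrating gives

$$\frac s2\int_0^\ell\phi_s'^2\,dx=\frac s2\,\ell\,\phi_s'(\ell)^2+\int_0^\ell\big(x-\psi(\phi_s)\big)\phi_s'\,dx.\tag{22}$$

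From (7), $x^2|\phi_s''|\le2\phi_s\le2\phi_0$. So (16) shows that $\phi_s\to\phi_0$ as $s\to0$. For $\ell=1$, the right side of (22) then tends to

$$\phi_0(1)-\int_0^1\phi_0\,dx-\int_0^{\phi_0(1)}\psi\,du=-\int_0^{\phi_0(0+)}\psi\,du=b.$$

Together with (21), this gives $\nu(\{0\})=\lim_{s\to0}sI(s,1)=b$. Hence $F(0)=0$.

By the continuity theorem for Laplace transforms, both $\hat P(X_s>y)$ and $\hat E[r;Y_s>y]$ converge for almost every $y$ to the nonincreasing function $\Pi_s$ defined by $\phi_s(x)=x\int_0^\infty e^{-xy}\Pi_s(y)\,dy$. All these tails are nonincreasing in $s$. Since $\partial_y\partial_zh(y,z)=2yz/(y+z)^3$, Eq. (9) and Fatou's lemma give

$$I(s_1,s_2)\ge\iint\frac{yz}{(y+z)^3}\big[\Pi_{s_1}(y)\Pi_{s_1}(z)-\Pi_{s_2}(y)\Pi_{s_2}(z)\big]\,dy\,dz.$$

As $s_2\to\infty$, Eq. (16) shows that $\phi_{s_2}$ decreases to an affine function. This function lies between $0$ and $\phi_{s_1}$, so it vanishes, and $\Pi_{s_2}\to0$. We obtain

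$$\int\frac{\nu(dt)}{t+s}\ge\frac12\int_0^\infty\phi_s'^2\,dx>\frac bs.$$

The last inequality follows from (22) for large $\ell$, because $x-\psi(\phi_s)\ge\psi^-(\phi_s)$. Thus $\nu((0,\infty))>0$, and Theorem 1 is proved. ∎

## V. Strongly diluted networks with $2<\gamma<3$

From now on $\alpha=\gamma-2$. Fix a distribution $p_k\sim ck^{-\gamma}$ with $2<\gamma<3$ and mean $\bar k_0$. Then $1-G_1(1-w)\sim aw^\alpha$ as $w\to0$, where $a=c|\Gamma(2-\gamma)|/\bar k_0$.

Keep each bond with probability $p\to0$. This replaces $G_1(1-w)$ by $G_1(1-pw)$ and gives $\bar k=p\bar k_0$. So (11) holds with

$$\delta=1,\qquad \varepsilon=(ap^\alpha)^{1/(1-\alpha)},\qquad \psi(u)=u-u^\alpha.$$

Since $\delta$ does not tend to zero, the limiting equation is nonlocal. Let $\Xi$ be the sum of a Poisson number, of mean $x/s$, of independent exponential variables of mean $s$. Define $(P_s\varphi)(x)=E\varphi(\Xi)$.

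**Theorem 2.** *In this setting let $r\equiv1$. For each $s>0$ the equation*

$$\phi=P_s(x+\phi^\alpha),\qquad\phi(0)=0,\tag{23}$$

*has exactly one nonnegative concave solution $\phi_s$. Equation (17), with $\phi_s'^2$ replaced by $\phi_s'\cdot(x+\phi_s^\alpha)'$, defines a unique measure $\nu$. The function $F(t)=\nu([0,t])-b$, with $b=\frac1{1+\alpha}-\frac12$, is unbounded, and (18) holds at its continuity points.*

*Proof.* We have $P_sx=x$ and $P(\Xi>0)\le x/s$. Every solution therefore satisfies $x\le\phi\le Cx$. If two solutions had $\sup u/v=M>1$, then (23) would give $u\le M^\alpha v$, which is impossible. This proves uniqueness.

Since $Ee^{-z\Xi}=e^{-xz/(1+sz)}$, we have $g_s=P_sf_s$. Equation (8) reads $f_s=x+g_s^\alpha+o(1)$, and $f_s\le C(1+x)$. Every subsequential limit of $g_s$ thus solves (23), so $g_s\to\phi_s$ and $f_s\to x+\phi_s^\alpha$. As $Y_s\le1/s$, the derivatives $g_s'$ are bounded by $C_s$. Hence $\int_0^\eta f_s'g_s'\,dx\le C_sf_s(\eta)$, and the analogue of (20) follows.

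Next we improve (13). Call a branch *trivial* if it is a single vertex, and let $\mathcal N$ be the complementary event. Note that $P(\mathcal N)\to0$.

In (9), pairs of trivial branches give exactly the atom at $t=2/\varepsilon$ produced by isolated bonds. Remove these pairs and this atom. The removal does not affect (18). It changes $\int_0^\ell f_s'g_s'\,dx$ by $\ell+o(1)$, which cancels between $s_1$ and $s_2$.

For the remaining pairs and $\ell\ge1$, the expectation of the left side of (15), divided by $\varepsilon^2$, is at most

$$C\hat E\big[D_s\,w(\ell Y_s);\mathcal N\big]+2\ell^{-1}\hat E\big[1-e^{-\ell X_0};\mathcal N\big].\tag{24}$$

Here we used that a trivial branch has constant $X_s$ and $D_s\le\varepsilon$. The second term tends to $2\phi_0(\ell)^\alpha/\ell\le C\ell^{\alpha-1}$.

In the first term apply (14) at a large value $x=y$. The trivial branch contributes $1+o(1)$ to the expectation in (12), so

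$$\limsup_j\ \omega\hat E\big[(Z+n)e^{-yX_0};\mathcal N\big]\le e(y):=\phi_0(y)^2/y^2-1,$$

and $e(y)\to0$ as $y\to\infty$. For the other part of (14), use $w(\ell Y_s)\le2e^{-\ell X_s/4}+2e^{-\ell/(4s)}$. By (6) and the subadditivity of $1-e^{-z}$,

$$\hat E\big[(1-e^{-yX_0})e^{-xX_s};\mathcal N\big]\le yP(\mathcal N)+f_0(y)\big(1-\psi_j'(g_s(x))\big).$$

The upper limit of the right side is at most $\phi_0(y)x^{\alpha-1}$, because $\psi_j'(u)\ge\psi_j(u)/u$ and $\phi_s(x)\ge x$. So the upper limit of (24) is at most

$$C\big(e(y)+\ell^{\alpha-1}\big)+C_y\,s^{-1}\big(\ell^{\alpha-1}+e^{-\ell/(4s)}\big).\tag{25}$$

Since (24) is bounded by $C(1+1/s)$, the integral of (25) over $[s_1,s_2]$ can replace the right side of (21). It tends to zero as first $\ell\to\infty$ and then $y\to\infty$. It also gives $a_\infty\le C(e(y)+\ell^{\alpha-1})$. Step C now applies and proves (18).

Finally, $h_s:=h(X_s,Y_s')=(1/X_s+1/X_s'+s)^{-1}$ satisfies $h_s-h_{2s}\ge sh_sh_{2s}$. If both roots have more than $1/(s\varepsilon)$ children, then $h_{2s}\ge1/(6s)$ for large $j$. This event has probability at least $C^{-1}\varepsilon^2s^{2\alpha}$. Hence $I(s,2s)\ge C^{-1}s^{2\alpha-1}$ for every $s$. Since $I(s,2s)\le\nu([0,\infty))/(2s)$, the measure $\nu$ is infinite. ∎

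## VI. Pairs of hubs below the threshold

Call a sequence of ensembles *scale-free with exponent $\gamma$* if $\bar k$ has a finite positive limit and $k^\gamma p_k\to c>0$ as $j,k\to\infty$ jointly. A fixed distribution with $p_k\sim ck^{-\gamma}$ is an example. So is the family used for the numerical work in [4].

Let $\Delta>0$ and $m=1-\Delta$. Write $R_d$ for a sum of $d$ independent resistances. Let $R$ be such a sum with a random number $d\ge1$ of terms, distributed as $\Delta m^{d-1}$.

**Theorem 3.** *Take a scale-free sequence with $\gamma>3$ and $\Delta>0$, and let $\lambda\to0$. Assume either*

*(a) $\Delta$ stays bounded away from zero, or*

*(b) $3<\gamma<4$, $\Delta\to0$ and $\lambda=o(\Delta^{2+\beta})$.*

*Then*

$$N(\lambda)\sim\frac{c^2\,\Gamma(\gamma-2)^2}{2\bar k}\;\frac{E(\Delta R)^{2\gamma-4}}{\Gamma(2\gamma-3)}\;\Delta^{7-4\gamma}\,\lambda^{2\gamma-4}.\tag{26}$$

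The variable $\Delta R$ has mean one and bounded moments of every order. It is exponential if $r$ is, and it converges to an exponential variable as $\Delta\to0$. The second fraction in (26) equals $1$ in the first case and tends to $1$ in the second.

### A. Counting small eigenvalues

For a finite tree, let $\mathcal K(\lambda)$ be the number of eigenvalues in $(0,\lambda]$. Then $N(\lambda)=E[\mathcal K(\lambda)/|\mathcal T|]$.

A bond $e$ splits the tree into two branches, of sizes $n_e$ and $n_e'$. Give each side the *weight* $Z+r_en$. Call $e$ *heavy* if both weights are at least $1/(2\lambda)$.

**Lemma 2.** $\ \mathcal K(\lambda)\le2\lambda\sum_{e\ \mathrm{heavy}}r_e\,h(n_e,n_e')$.

*Proof.* Orient the bonds. For a vector $\varphi$ indexed by them, let $f$ have increments $\sqrt{r_e}\,\varphi_e$, and put

$$Q(\varphi)=\min_z\sum_v(f(v)-z)^2.$$

The eigenvalues of $Q$ are the inverses of the positive eigenvalues of $L$. Its diagonal entries are $r_eh(n_e,n_e')$. Suppose $\varphi$ is supported on disjoint pendant branches, including their attaching bonds, each of weight at most $W$. Then the Cauchy–Schwarz inequality along paths gives

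$$Q(\varphi)\le W|\varphi|^2.\tag{27}$$

Point each bond towards a side of larger or equal weight, and root the tree at a sink. Weights are monotone along paths, so for every bond the side away from the root has the smaller or equal weight. The bonds that are not heavy therefore form disjoint pendant branches of weight less than $1/(2\lambda)$.

Now $Q\le2Q_{\rm heavy}\oplus2Q_{\rm rest}$. By (27) the second block has no eigenvalue $\ge1/\lambda$. The first has at most $2\lambda\operatorname{Tr}Q_{\rm heavy}$ of them. ∎

### B. Moments of a branch

Put $\kappa=\Delta^2/\lambda$ and $\zeta=\kappa^{-\alpha}/\Delta$. The right side of (26) is of order $\Delta\zeta^2$. In both cases (a) and (b),

$$\kappa\to\infty,\qquad\kappa\zeta\to0,\qquad E[\xi\min(\xi,\kappa)]=o(\kappa\Delta).\tag{28}$$

Fix $\eta\in(0,1]$ and an integer $q>\alpha$. A *hub* is a vertex of degree greater than $\eta\kappa+1$. In a branch this means more than $\eta\kappa$ children. Let $H$ be the event that a branch contains a hub, and put $\bar n=n\Delta/\kappa$ and $\bar Z=\lambda(Z+n)$.

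**Lemma 3.** *For large $j$, with $C$ independent of $\eta$,*

$$E\big[\bar n^{1/2}\bar Z^{q-1/2}+\bar Z^q;H^c\big]\le C\eta^{q-\alpha}\zeta,$$

$$E[\bar n^2;H^c]=o(1/\kappa),\qquad P(H)+E[\bar n;H]\le C_\eta\zeta.$$

*Proof.* Let $M_l=E[\xi^l;\xi\le\eta\kappa]$ for $l\ge1$. These numbers increase with $l$ and are bounded away from zero. For $2\le i,l\le q$,

$$M_iM_l\le C\Delta M_{i+l-1}.\tag{29}$$

In case (a) this follows from Hölder's inequality, $M_iM_l\le M_1M_{i+l-1}$. In case (b) it follows from $M_l\asymp(\eta\kappa)^{l-\alpha}$ and $\kappa^{1-\alpha}=o(\Delta)$.

Delete all descendants of hubs. Put $U=\Delta\sum_v\theta^{|v|}$, where $|v|$ is the height and now $\theta=1+\Delta/(4q)$. Then $U=\Delta+\theta\sum_iU_i$, summed over the remaining children of the root. Since $\theta^qm\le1-\Delta/2$, we have $EU\le2$. We claim that

$$EU^l\le CM_l/\Delta\qquad(2\le l\le q).$$

To see this, first cut the branch at a finite height, so that all moments are finite. Expand the $l$-th power and argue by induction on $l$.

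- The terms $\theta^lU_i^l$ contribute at most $(1-\Delta/2)EU^l$.
- The other terms involving at most one child carry a factor $\Delta$, and contribute at most $CM_l$.
- The terms involving $i\ge2$ children, with exponents $l_1,\dots,l_i$, contribute at most $CM_i\,EU^{l_1}\cdots EU^{l_i}$. This is at most $CM_l$ by repeated use of (29).

This proves the claim.

On $H^c$ we have $\bar n\le U/\kappa$. By Minkowski's inequality, the $L^q$ norm of $\bar Z$ given the shape of the branch is at most $C\lambda\sum_v(|v|+1)\le CU/\kappa$. The first two estimates now follow from $M_q\le C(\eta\kappa)^{q-\alpha}$ and $M_2=o(\kappa\Delta)$.

Since $En=1/\Delta$, we have $P(H)\le P(\xi>\eta\kappa)/\Delta\le C_\eta\zeta$. Decomposing at the root gives

$$E[n;H]\le P(H)+\frac{E[\xi;\xi>\eta\kappa]}{\Delta}+mE[n;H]+\frac{M_2P(H)}{\Delta}.$$

Hence $\Delta E[n;H]\le C_\eta\kappa\zeta$. ∎

### C. Proof of Theorem 3

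By uniformity of the root, the mean number per vertex of unordered pairs of vertices at distance $d$ is $\frac12\bar km^{d-1}$. Seen from such a pair, the cluster is a path of $d$ bonds with independent branches attached. The two ends carry $\xi$ and $\xi'$ branches. Each interior vertex independently carries $k$ branches with probability $(k+1)P(\xi=k+1)/m$. Let $\mathbb P_d$ be this law conditioned on both ends being hubs.

Call a cluster *regular* if it has exactly two hubs and $\mathcal K(\lambda)\le1$.

*Typical clusters with two hubs.* The following statements hold in $\mathbb P_d$-probability, uniformly for $d\le A/\Delta$ with $A$ fixed.

By (28), the interior vertices carry $o(\kappa)$ branches in total. So none of them is a hub, and together with their branches they contain $m_0=o(\kappa/\Delta)$ vertices.

There are $O(\kappa)$ attached branches in all. By Lemma 3 and $\kappa\zeta\to0$, none of them contains a hub, and their largest weight is $o(1/\lambda)$. By Lemma 3 and Chebyshev's inequality, the two ends with their branches contain $m_1\sim\xi/\Delta$ and $m_2\sim\xi'/\Delta$ vertices.

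Orient the path consistently. For $\varphi$ supported on it,

$$0\le Q(\varphi)-h(m_1,m_2)\Big(\sum_e\sqrt{r_e}\,\varphi_e\Big)^2\le m_0R_d|\varphi|^2=o(1/\lambda)\,|\varphi|^2.$$

The other bonds are controlled by (27), and $\sqrt Q$ is a seminorm. By the min-max principle, the largest eigenvalue of $\lambda Q$ is $\Delta R_d\,h(\xi,\xi')/\kappa+o(1)$, and all the others are $o(1)$.

The variable $\kappa/\xi$ has the limiting density $\alpha\eta^\alpha u^{\alpha-1}$ on $(0,1/\eta)$. So, with probability tending to one, the cluster is regular and $\mathcal K(\lambda)$ is the indicator of

$$\kappa/\xi+\kappa/\xi'\le\Delta R_d.$$

*Regular clusters.* Each regular cluster has exactly one pair of hubs, and $P(\xi>\eta\kappa)\sim c(\eta\kappa)^{-\alpha}/(\alpha\bar k)$. Summing over $d$, we find that regular clusters contribute

$$\frac{c^2}{2\bar k}\,\Delta\zeta^2\,\big[EB_\eta(\Delta R)+o(1)\big]\tag{30}$$

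to $N(\lambda)$. Here $B_\eta(t)$ is the integral of $(uv)^{\alpha-1}$ over the set $0<u,v<1/\eta$, $u+v\le t$. It is at most $\Gamma(\alpha)^2t^{2\alpha}/\Gamma(2\alpha+1)$, with equality for $t\le1/\eta$.

*Irregular clusters.* Seen from a bond, the cluster consists of two independent branches, and there are $\bar k/2$ bonds per vertex. Put $V=\bar n^{1/2}\min(1,\bar Z)^{q-1/2}$. A heavy bond has $\bar Z,\bar Z'\ge1/(2+2r)$, and $\lambda h(n,n')\le\Delta(\bar n\bar n')^{1/2}$. By Lemma 2, irregular clusters contribute at most

$$C\Delta\,E\big[(1+r)^{2q+1}VV';\ \text{irregular}\big].\tag{31}$$

Lemma 3 with $\eta=1$ gives $EV\le C\zeta$. So the part of (31) in which one branch has no hub is at most $C\eta^{q-\alpha}\Delta\zeta^2$.

A union bound over pairs of hubs on opposite sides of the bond gives

$$P(H\cap H'\cap\text{irregular})\le P(\xi>\eta\kappa)^2\sum_dd\,m^{d-1}\,\mathbb P_d(\text{irregular})=o(\zeta^2).$$

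By the Cauchy–Schwarz inequality and $E[\bar n;H]\le C_\eta\zeta$, the rest of (31) is $o(\Delta\zeta^2)$.

Combine (30) and (31), let $j\to\infty$, and then let $\eta\to0$. Since $\Delta\zeta^2=\Delta^{7-4\gamma}\lambda^{2\gamma-4}$, this proves (26). ∎

## VII. Results for scale-free degree distributions

For $3<\gamma<4$ put $a=c\,\Gamma(2-\gamma)/\bar k$. In the first three rows of the table we take a scale-free sequence with $\Delta\to0$ of fixed sign $\pm$. In the last row we dilute a fixed distribution $p_k\sim ck^{-3}$ of mean $\bar k_0$, as in Sec. V.

| exponent | $\delta$ | $\varepsilon$ | $\psi(u)$ |
|---|---|---|---|
| $\gamma>4$ | $\lvert\Delta\rvert$ | $2\delta/G_1''(1)$ | $u^2\pm u$ |
| $\gamma=4$ | $\lvert\Delta\rvert$ | $2\bar k\delta/(c\ln(1/\delta))$ | $u^2\pm u$ |
| $3<\gamma<4$ | $\lvert\Delta\rvert$ | $(\delta/a)^\beta$ | $u^{\gamma-2}\pm u$ |
| $\gamma=3$, $p\to0$ | $cp/\bar k_0$ | $w_*$ | $u\ln u$ |

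**Theorem 4.**

*(i) Theorem 1 applies in each row of the table. In particular, for $3<\gamma<4$ there are functions $F_\pm$, depending only on $\gamma$, such that at their continuity points*

$$\frac{N(a^{-\beta}|\Delta|^{2+\beta}t)}{\bar k\,a^{-2\beta}|\Delta|^{1+2\beta}}\longrightarrow F_\pm(t).\tag{32}$$

*(ii) For a scale-free sequence with $3<\gamma<4$, $\lambda\to0$ and $|\Delta|^{2+\beta}=o(\lambda)$, and in particular at $\Delta=0$,*

$$N(\lambda)\sim K_\gamma\,\bar k\,a\,(\lambda/a^2)^{(\gamma-1)/(2\gamma-5)}.\tag{33}$$

*Here $K_\gamma\in(0,\infty)$ is the value $F(1)$ for $\psi(u)=u^{\gamma-2}$.*

*(iii) For $3<\gamma<4$,*

$$F_\pm(t)\sim K_\gamma\,t^{(\gamma-1)/(2\gamma-5)}\quad(t\to\infty),\qquad F_+(t)\sim\frac{\Gamma(\gamma-2)^2}{2\,\Gamma(2-\gamma)^2}\,t^{2\gamma-4}\quad(t\to0).$$

*(iv) For $p_k\sim ck^{-4}$ and $\Delta=0$, as $\lambda\to0$,*

$$N(\lambda)\sim\frac{\bar k^2\lambda}{2c\ln(1/\lambda)}.$$

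*Proof.* (i) For $\gamma>3$ we have $\Psi(w)=\Delta w+E[(1-w)^\xi-1+w\xi]$ and $P(\xi=k)\sim(c/\bar k)k^{1-\gamma}$. As $w\to0$ and $j\to\infty$, the expectation is asymptotic to

- $\frac12G_1''(1)w^2$ for $\gamma>4$,
- $\frac{c}{2\bar k}w^2\ln(1/w)$ for $\gamma=4$,
- $aw^\alpha$ for $3<\gamma<4$.

This gives the first three rows.

For $\gamma=3$, put $S(w)=\sum_{k\ge0}P(\xi>k)(1-w)^k$, with $\xi$ taken before dilution. As $w\to0$, we have $S(w)\sim(c/\bar k_0)\ln(1/w)$ and $S(w)-S(uw)\to(c/\bar k_0)\ln u$. The diluted network has $\Psi(w)=w(1-pS(pw))$ and $pS(pw_*)=1$. Hence $w_*\to0$ and $\psi_j(u)\to u\ln u$.

(ii) Choose $\delta=a\varepsilon^{\alpha-1}$ and $\varepsilon\delta^2=\lambda$. Then $\Delta/\delta\to0$ and $\psi(u)=u^\alpha$. For any $z>0$, the scales $(z\varepsilon,z^{\alpha-1}\delta)$ give the same $\psi$. By (18) and right-continuity, $F(z^{2\alpha-1}t)=z^{\alpha+1}F(t)$. Since $F\not\equiv0$, it is a positive multiple of $t^{(\alpha+1)/(2\alpha-1)}$. Now use (18) at $t=1$.

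(iii) Take continuity points $t_i$ tending to $\infty$ or to $0$. For each $i$, choose $j$ so large that the error in (32) is negligible compared with the claimed asymptotic value. Along this diagonal sequence apply (33) in the first case, and Theorem 3(b) in the second. Monotonicity extends the result to all $t$.

(iv) For $\psi(u)=u^2$, the argument of (ii) gives $F(t)=Kt$. Uniqueness in (16) gives $\phi_s(x)=s^{1/3}\phi_1(s^{-2/3}x)$. Since the concave functions $\phi_s$ tend to $\sqrt x$ as $s\to0$, we have $\phi_1'(x)^2\sim1/(4x)$ as $x\to\infty$. The right side of (17) is therefore $\frac1{12}\ln(s_2/s_1)$, so $K=\frac1{12}$. Apply (18) with $\delta=\frac{c}{2\bar k}\varepsilon\ln(1/\varepsilon)$ and $\varepsilon\delta^2=\lambda$. ∎

Equation (32) is the integrated form of (1). The exponents in (26) and (33) are $1+\alpha_1$ and $1+\alpha_2$. Part (iv) identifies the logarithmic correction at $\gamma=4$ that was anticipated in [4]. Part (iii) shows that the subtraction in (17) is needed, since $\int\nu(dt)/(t+s)$ is infinite for $3<\gamma<4$.

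The power law (26) also holds for $\gamma>4$ at fixed $\Delta$. At $\lambda\asymp\Delta^3$, however, its right side is of order $\Delta^{2\gamma-5}\ll\Delta^3$. This agrees with the absence of an algebraic tail in the scaling function computed numerically in [4] for $\gamma=4.5$.

## VIII. Conclusions

Under the hypotheses of Theorem 1, the low-frequency spectrum of a near-critical tree-like network is determined by the boundary value problem (16), on either side of the threshold. The degrees enter the scaling function only through $\psi$, and the resistances enter only through their mean. For $3<\gamma<4$, the subcritical scaling function interpolates between the two power laws conjectured in [4].

Our statements concern the integrated density of states. We have not shown that the off-critical scaling functions have densities, and we have not determined their behavior at small argument above the threshold. For $2<\gamma<3$ we have treated equal resistances only.

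## References

[1] R. Cohen, D. ben-Avraham and S. Havlin, Phys. Rev. E **66**, 036113 (2002).

[2] M. J. Stephen, Phys. Rev. B **17**, 4444 (1978).

[3] K. Broderix, T. Aspelmeier, A. K. Hartmann and A. Zippelius, Phys. Rev. E **64**, 021404 (2001).

[4] F. Jasch, Ch. von Ferber and A. Blumen, *Dynamical scaling behavior of percolation clusters in scale-free networks*, arXiv:cond-mat/0402622 (2004).

[5] T. Aspelmeier and A. Zippelius, J. Stat. Phys. **144**, 759 (2011).

[6] O. Khorunzhiy, W. Kirsch and P. Müller, Ann. Appl. Probab. **16**, 295 (2006).

[7] M. Heydenreich, P. Müller and S. Terveer, arXiv:2603.00344 (2026).

[8] D. Croydon and T. Kumagai, Electron. J. Probab. **13**, 1419 (2008).

[9] D. Croydon and B. Hambly, *Spectral asymptotics for stable trees*, arXiv:1006.1570 (2010).

[10] R. B. Stinchcombe, J. Phys. C **7**, 179 (1974).

[11] N. Curien and J.-F. Le Gall, Ann. Probab. **45**, 147 (2017).

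[12] M. Keller and D. Lenz, J. Reine Angew. Math. **666**, 189 (2012).

[13] D. Aldous and R. Lyons, Electron. J. Probab. **12**, 1454 (2007).

[14] T. Duquesne and J.-F. Le Gall, Astérisque **281** (2002).

[15] H. Brezis and L. Oswald, Nonlinear Anal. **10**, 55 (1986).
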